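# Time sampling for chaotic equations in physics-informed neural networks: a sharp threshold at twice the Lyapunov exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which time samplings allow the loss of a physics-informed neural network (PINN) to be minimized by descent at subexponential cost when the equation is chaotic. The cost is the length of the training path in function space, so the lower bounds hold for every architecture and every descent method. Suppose that the top Lyapunov exponent $\lambda>0$ is simple. We give a necessary and sufficient condition on the sampling density for the cost to be subexponential in the horizon $T$. For the truncated exponential law of rate $r$ the condition is $r\ge2\lambda$, and the rate $2\lambda$ is optimal among all nonincreasing densities. Uniform sampling and the previously proposed rates $\lambda$ and $4\lambda/3$ have exponential cost. For methods that tolerate small relative errors this holds from every initialization, whereas cost $O(T)$ is attainable for $r>2\lambda$. The results apply to the Lorenz system. On hyperbolic attractors with one unstable direction the cost for $0\le r\le 2\lambda$ is $\exp(h(1-r/(2\lambda))T+o(T))$, where $h$ is the topological entropy.

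## 1 Introduction and literature review

A PINN [1] approximates the solution of an evolution equation
$$u'(t)=F(u(t)),\qquad u(0)=x\in\mathbb R^d,\qquad t\in[0,T],\tag{1}$$
by a network $U$ trained to minimize
$$L_\rho(U)=\int_0^T|w_U(t)|^2\rho(t)\,dt,\qquad w_U=U'-F(U).\tag{2}$$
Here $\rho$ is the density with which time is sampled. All positive densities give the same minimizer, but on chaotic problems they behave very differently in training.

Wight and Zhao [2] enlarge the time interval progressively. Wang, Sankaran and Perdikaris [3] give priority to early times through residual-dependent weights. Turinici [4] asked for the best form of $\rho$ under a computational budget. For $u'=\lambda u$, and under a hypothesis on what an optimizer achieves with a given budget, he obtained the truncated exponential law $\mathcal E^{0,T,r}$, of density proportional to $e^{-rt}$, with $r=4\lambda/3$. For nonlinear systems he proposed to read $\lambda$ as the top Lyapunov exponent. A later worst-case error criterion [5] leads to $r=\lambda$.

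Rigorous results relating Lyapunov exponents to such losses concern conditioning. Gonzalez et al. [6] estimate the Polyak–Łojasiewicz constant of the unweighted discrete loss under uniform growth bounds. In [7, Theorem 4], the weight $e^{-2\alpha t}$ gives a bound independent of the horizon once $\alpha$ exceeds the growth rate. The factor two thus appears there as a sufficient condition. Poor conditioning, however, does not exclude a good preconditioner or a better architecture.

The closest lower bound of the kind we seek is due to Jarre [8]. He proved that, from a particular starting point, piecewise linear descent paths for a version of Nesterov's Chebyshev–Rosenbrock function need exponentially many segments. That function is a residual loss for the chaotic map $s\mapsto2s^2-1$.

We show that long winding valleys are a general feature of chaos, and we identify the samplings that remove them:

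- At small loss, repairing a trajectory is exponentially expensive in the time that remains after it has gone wrong (Theorem 1).
- For arbitrary $\rho$, the worst-case cost is governed, from above and below, by one explicit number $G(\rho)$ (Theorem 2). The optimal law is $\mathcal E^{0,T,2\lambda}$.
- For methods that tolerate relative errors, the same threshold holds even when the method chooses its own initialization (Theorem 3).

The proofs use classical tools: Lyapunov regularity and the Lyapunov–Perron formula [10], a shooting argument in the manner of Ważewski, and Yomdin's bound on volume growth [11,12]. The short paths advance in time like those of [2] and of quasi-static data assimilation [9].

Section 2 contains the results, Section 3 examples, and Section 4 the limitations. Two longer arguments are in the appendices.

## 2 Theoretical setting and results

We take $F$ of class $C^\infty$ with compact support. A dissipative system is put in this form by a cutoff outside an absorbing ball. Let $M\ge1$ bound $F$, $DF$ and $D^2F$. We write $\varphi_t$ for the flow, $\varphi(y)$ for the orbit $t\mapsto\varphi_t(y)$, and $u=\varphi(x)$. The topological entropy of $\varphi_1$ is denoted by $h$.

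The horizon $T$ is an integer, and $\|U\|_t=\max_{[0,t]}|U|$. A *sampling* is any probability density $\rho$ on $[0,T]$ such that $1/\rho$ is integrable. It may depend on $T$, $F$ and $x$.

Our standing hypothesis is the following.

> **(H Lyap)** There are $\lambda>b\ge0$ and a Borel set $\Omega\subset\mathbb R^d$ of positive volume with this property. For each $y\in\Omega$ there is a basis $v_1,\dots,v_d$ such that the limits $\lambda_i=\lim_{t\to\infty}\frac1t\log|D\varphi_t(y)v_i|$ exist, their sum equals $\lim_{t\to\infty}\frac1t\log|\det D\varphi_t(y)|$, and $\lambda_1=\lambda$, $\lambda_i\le b$ for $i\ge2$.

No uniform hyperbolicity is required, and other exponents may be positive. Exact exponents will be obtained under a stronger assumption.

> **(H Hyp)** In addition, $\Omega$ lies in the basin of a transitive uniformly hyperbolic attractor $\Lambda$, with one-dimensional unstable bundle and entropy $h$. We then take $b=0$.

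We put $\chi=h$ when (H Hyp) holds and $\chi=\lambda$ otherwise.

### 2.1 Model for computational resources

A *candidate* is an absolutely continuous $U:[0,T]\to\mathbb R^d$ with $U(0)=x$. As in [4], the initial condition is imposed by shifting the output of the network. A *path* is a family $(U^\sigma)_{\sigma\in[0,1]}$ of candidates, continuous for $\|\cdot\|_T$. Its *length* is measured in that norm.

Every training run gives a path: join successive parameter vectors by segments and apply the network. If each step contributes length at most $\Delta$, the number of steps is at least the length divided by $\Delta$. For example, $\Delta$ may be the size of a parameter step times the Lipschitz constant of the network in its parameters.

We only require that the loss does not rise too much along the path. Nothing is assumed about how the steps are computed.

For $\gamma\ge0$ define
$$R_\gamma(t)=\int_0^t\frac{e^{2\gamma(t-s)}}{\rho(s)}\,ds .$$
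The Cauchy–Schwarz inequality gives
$$\int_0^te^{\gamma(t-s)}|w_U(s)|\,ds\le\sqrt{L_\rho(U)R_\gamma(t)}.\tag{3}$$
The *lag* of the sampling is
$$G(\rho)=\frac1{2\lambda}\log\max_{0<t\le T}\frac{R_\lambda(t)}{R_0(t)}\in(0,T].\tag{4}$$

Informally, a candidate of loss $\ell$ can leave the solution once $\ell R_\lambda(t)\approx1$. It must nevertheless remain an approximate orbit until $\ell R_0(t)\approx1$. The lag measures the longest interval between these two times.

### 2.2 Step 1: a coordinate along the unstable direction

Fix $\varepsilon>0$ and put
$$\delta=e^{-\varepsilon T},\qquad K=e^{\varepsilon T/8},\qquad\eta=1/100.$$
All estimates are for $T$ large, and how large never depends on $\rho$.

Given a point $y$, a unit vector $v$ and a vector $p$ with $p\cdot v=1$, write
$$v_y(t)=D\varphi_t(y)v,\qquad p_y(t)=D\varphi_t(y)^{-\top}p,\qquad\Phi_y(t,s)=D\varphi_t(y)D\varphi_s(y)^{-1},$$
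$$\Gamma_y(t,s)=\Phi_y(t,s)\mathbf 1_{s\le t}-v_y(t)p_y(s)^\top .$$
We call $y$ *split* (for $v$ and $T$) if, for some such $p$,
$$\|\Gamma_y(t,s)\|\le K\min\{e^{b(t-s)},\ |v_y(t)|/|v_y(s)|\}\qquad(0\le s,t\le T).\tag{5}$$
Since $p_y\cdot v_y=1$, letting $s\downarrow t$ gives $1\le|v_y||p_y|\le K$. We call $y$ *typical* if moreover
$$K^{-1}e^{\lambda t}\le|v_y(t)|\le Ke^{\lambda t},\qquad\|\Phi_y(t,s)\|\le Ke^{\lambda(t-s)}\qquad(0\le s\le t\le T).\tag{6}$$

**Lemma 1.** *The set $\Omega$ is covered by countably many compact sets $A$ such that, for some coordinate vector $v=v(A)$, all points of $A$ are typical for all $T\ge T_0(A)$.*

**Proof.** Let $A(v,m)$ consist of the points $|y|\le m$ for which some $p$ with $|p|\le m$ and $p\cdot v=1$ satisfies (5) and (6) for all $T\ge m$. This set is compact.

Let $y\in\Omega$. Some coordinate vector $v$ lies outside the span of $v_2,\dots,v_d$. Its exponent is $\lambda$, so we may take $v_1=v$. Let $(p_i(t))$ be the basis dual to $v_i(t)=D\varphi_t(y)v_i$. Cramer's rule and Hadamard's inequality give
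$$|p_i(t)|\le C\prod_{j\ne i}|v_j(t)|\Big/|\det D\varphi_t(y)|=e^{-\lambda_it+o(t)}.$$
Since $\Phi_y(t,s)=\sum_iv_i(t)p_i(s)^\top$, (5) and (6) hold with $p=p_1(0)$ and $e^{o(T)}$ in place of $K$. Thus $y$ lies in some $A(v,m)$. ∎

**Lemma 2.** *Let $y$ be split and $\tau\le T$. Suppose that on $[0,\tau]$*
$$z'=\big(DF(\varphi_t(y))+E(t)\big)z+w,\qquad z(0)=\alpha v,\qquad\|E(t)\|\le3M\delta.\tag{7}$$
*Put $\Psi=p_y(\tau)\cdot z(\tau)$ and $\omega=\int_0^\tau e^{b(\tau-s)}|w(s)|\,ds$. Then*
$$|z(t)-\Psi v_y(t)|\le\eta|\Psi v_y(t)|+2K\omega\qquad(t\le\tau),\tag{8}$$
$$\Big|\Psi-\alpha-\int_0^\tau p_y\cdot w\Big|\le\eta\Big(|\Psi|+\int_0^\tau|p_y||w|\Big).\tag{9}$$
*In particular, if $w=0$, then $\Psi$ has the sign of $\alpha$ and*
$$\tfrac12|\alpha||v_y(t)|\le|z(t)|\le2|\alpha||v_y(t)|.\tag{10}$$

**Proof.** Write $(\Gamma f)(t)=\int_0^\tau\Gamma_y(t,s)f(s)\,ds$. Variation of constants gives
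$$\Psi=\alpha+\int_0^\tau p_y\cdot(Ez+w),\qquad z=\Psi v_y+\Gamma(Ez+w).$$
By (5), the operator $Sz=\Gamma(Ez)$ has norm at most $\theta=3KM\delta T$ for both norms $\sup|z|/|v_y|$ and $\sup e^{-bt}|z|$. For large $T$ we have $2K\theta\le\eta$. Now
$$z-\Psi v_y=S(1-S)^{-1}\Psi v_y+(1-S)^{-1}\Gamma w .$$
Estimating the first term in the first norm, and the second in the second, gives (8).

Using the first norm for both terms gives $|z|\le2(|\Psi|+K\int|p_y||w|)|v_y|$. Hence $|\int p_y\cdot Ez|\le2\theta(|\Psi|+K\int|p_y||w|)$, which proves (9). The case $w=0$ follows from (8) and (9). ∎

We now define this coordinate for functions that may be far from the orbit of $y$. Let $\pi$ be the projection onto the closed ball of radius $\delta$. For an absolutely continuous $V$ with $V(0)\in y+\mathbb Rv$, solve
$$z'=F(\varphi_t(y)+\pi z)-F(\varphi_t(y))+DF(\varphi_t(y))(z-\pi z)+w_V,\qquad z(0)=V(0)-y,$$
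and set $\Psi_y(V)=p_y(\tau)\cdot z(\tau)$. We use three properties.

1. By Taylor's formula this equation has the form (7), so Lemma 2 applies.
2. By uniqueness, $z=V-\varphi(y)$ on $[0,s]$ whenever either of these two functions is bounded by $\delta$ there.
3. $\Psi_y$ is continuous for $\|\cdot\|_T$. This follows from Gronwall's lemma, since $\int_0^tw_V=V(t)-V(0)-\int_0^tF(V)$.

### 2.3 Step 2: the cost of repairing a wrong trajectory

**Theorem 1.** *For every $\varepsilon>0$, almost every $x\in\Omega$ and all large $T$, the following holds for every sampling $\rho$ and all $0<t\le\tau\le T$. Let a path join $U$ to $V$, where*
$$\|U-u\|_t\ge\delta,\qquad\|V-u\|_\tau\le\delta^2,$$
*and let $L_\rho\le\delta^3/R_b(\tau)$ along it. Then its length is at least*
$$\exp\big(\chi(\tau-t)-C\varepsilon T\big),$$
*where $C$ depends only on $h$ and $\lambda$.*

**Proof.** The idea is that the path must pass close to each of exponentially many exact orbits.

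By Fubini's theorem and Lebesgue's density theorem, we may assume that $x$ lies in a set $A$ of Lemma 1 and is a density point of $A$ on the line $x+\mathbb Rv$.

By (3), every $W$ on the path has $2K\omega\le2K\delta^{3/2}\le\eta\delta$. The same is true of $W=u$. For such $W$, for split $y\in x+\mathbb Rv$ and for $s\le\tau$, (8) gives
$$\Psi_y(W)=0\ \Longrightarrow\ \|W-\varphi(y)\|_\tau\le\eta\delta,\tag{11}$$
$$\|W-\varphi(y)\|_s\le\delta\ \Longrightarrow\ |W(s)-\varphi_s(y)-\Psi_y(W)v_y(s)|\le3\eta\delta.\tag{12}$$
For (12), note that (8) first implies $|\Psi_y(W)v_y(s)|\le2\delta$.

*The sign at the start.* Let $s\le t$ be the first time at which $\xi=U(s)-u(s)$ has norm $\delta/2$. By (12), $\xi$ is within $3\eta\delta$ of $\Psi_x(U)v_x(s)$, so $\Psi_x(U)\ne0$. Changing the signs of $v$ and $p$ if needed, assume $\Psi_x(U)>0$. Put
$$a=\frac{\eta\delta e^{-\lambda t}}{2K},\qquad J=\{x+\alpha v:0<\alpha\le a\}.$$

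Let $y\in J$ be split. By (10) at $x$ and (6), we have $\|\varphi(y)-u\|_t\le\eta\delta$. Lemma 2 also gives $\Psi_x(\varphi(y))>0$ and $\Psi_y(u)<0$. By (8) with $w=0$, the vector $\varphi_s(y)-u(s)$ makes an angle at most $\arcsin\eta$ with each of $v_x(s)$ and $v_y(s)$. So these two vectors make an angle less than $0.1$.

By (12), $\xi$ is within $4\eta\delta$ of $\Psi_y(U)v_y(s)$. Thus $\xi$ makes an angle less than $0.1$ with both $\Psi_x(U)v_x(s)$ and $\Psi_y(U)v_y(s)$. It follows that $\Psi_y(U)>0$.

*The sign at the end.* Suppose also that $\|\varphi(y)-u\|_\tau>\delta/2$. Let $s'$ be the first time at which $\xi'=u(s')-\varphi_{s'}(y)$ has norm $\delta/2$. By (12), $\xi'$ is within $4\eta\delta$ of both $\Psi_y(u)v_y(s')$ and $\Psi_y(V)v_y(s')$. Hence $\Psi_y(V)<0$. Therefore $\Psi_y$ vanishes somewhere on the path, and (11) applies at that point.

*Counting.* Take $N$ split points of $J$ whose orbits are pairwise more than $\delta$ apart for $\|\cdot\|_\tau$. At most one of these orbits is within $\delta/2$ of $u$. So the path contains $N-1$ candidates that are pairwise at least $\delta/2$ apart. Its endpoints are also at least $\delta/2$ apart. Consequently
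$$\text{length}\ge\max(N-2,1)\,\delta/2\ge N\delta/6.\tag{13}$$

Choose a maximal such family in $A\cap J$. Every point of $A\cap J$ then has its orbit within $\delta$ of the orbit of a member. By (10) and (6), it lies within $2\delta Ke^{-\lambda\tau}$ of that member.

Since $a\to0$ uniformly in $t$, the set $A\cap J$ has linear measure at least $a/2$. Thus $a/2\le4N\delta Ke^{-\lambda\tau}$, that is,
$$N\ge\frac{\eta}{16K^2}\,e^{\lambda(\tau-t)}.$$
Together with (13), this proves the theorem for $\chi=\lambda$. Under (H Hyp), Appendix B gives $N\ge ce^{h(\tau-t-2\varepsilon T/\lambda)}$, which proves it for $\chi=h$. ∎

Wrong candidates are abundant, as the next result shows.

**Proposition 1.** *Let $x$ be typical, $0<t\le T$ and $\ell>0$. Let $g$ be the positive multiple of $\mathbf 1_{[0,t]}p_x/\rho$ with $\int\rho|g|^2=\ell$. For any candidate $U$, let $U_\zeta$ be the candidate with residual $w_U+\zeta g$. Then the set of $\zeta\in\mathbb R$ with $\|U_\zeta-u\|_t<\delta$ has diameter less than $(\ell R_\lambda(t))^{-1/2}$.*

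**Proof.** For $\zeta>\zeta'$ in this set, $z=U_\zeta-U_{\zeta'}$ satisfies (7) with $y=x$, $\tau=t$, $\alpha=0$ and $w=(\zeta-\zeta')g$. We have $|\Psi|\le2\delta K^2e^{-\lambda t}$, while
$$\int_0^tp_x\cdot g=\int_0^t|p_x||g|=\Big(\ell\int_0^t\frac{|p_x|^2}\rho\Big)^{1/2}\ge K^{-1}e^{-\lambda t}\sqrt{\ell R_\lambda(t)}.$$
Now (9) gives $(\zeta-\zeta')\sqrt{\ell R_\lambda(t)}\le3K^3\delta<1$. ∎

### 2.4 Optimal time sampling distribution

Fix $B$ such that the ball of radius $B-1$ contains $x$ and the support of $F$. Define the worst-case cost
$$D_T(\rho)=1+\sup_U\ \inf\big\{\text{length of a path from }U\text{ to }u\text{ on which }L_\rho\le2L_\rho(U)\big\},$$
where $U$ ranges over candidates of finite loss with $\|U\|_T\le B$.

Without the constraint on the loss, the straight segment would have length at most $2B$. So $D_T$ measures how much the sublevel sets wind.

**Theorem 2.** *For almost every $x\in\Omega$, uniformly over all samplings,*
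$$(\lambda-b)\,G(\rho)-o(T)\le\log D_T(\rho)\le h\,G(\rho)+o(T).$$
*In particular, $D_T(\rho)=e^{o(T)}$ if and only if $G(\rho)=o(T)$. Under (H Hyp),*
$$\log D_T(\rho)=h\,G(\rho)+o(T).$$

**Proof.** The upper bound is proved in Appendix A.

For the lower bound, write $G=G(\rho)$, let $\tau$ attain the maximum in (4), and put $\ell=\delta^3/(2R_b(\tau))$. Hölder's inequality gives $R_b\le R_\lambda^{b/\lambda}R_0^{1-b/\lambda}$. Hence
$$\ell R_\lambda(\tau)\ge\tfrac12\delta^3e^{2(\lambda-b)G}.\tag{14}$$
If $\ell R_\lambda(\tau)<1$, then $(\lambda-b)G\le2\varepsilon T$, and the bound $D_T\ge1$ suffices.

Otherwise choose $t\le\tau$ with $\ell R_\lambda(t)=1$. Splitting the integral at $t$ gives
$$\ell R_\lambda(\tau)\le e^{2\lambda(\tau-t)}\big(\ell R_\lambda(t)+\ell R_0(\tau)\big)\le2e^{2\lambda(\tau-t)}.$$
With (14), this yields $\tau-t\ge(1-b/\lambda)G-2\varepsilon T/\lambda$.

Apply Proposition 1 with $U=u$. The value $\zeta=0$ belongs to the set described there, so $\zeta=1$ does not. Thus $U_1$ has loss $\ell$ and $\|U_1-u\|_t\ge\delta$. Also $\|U_1\|_T\le B$, because $\int|g|\le1$ by (3).

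Theorem 1 applies to every path from $U_1$ to $u$ allowed in the definition of $D_T$. Therefore $\log D_T\ge\chi(1-b/\lambda)G-C'\varepsilon T$. Let $\varepsilon\to0$ along a sequence. ∎

**Corollary 1.** *For almost every $x\in\Omega$:*

1. *$D_T(\mathcal E^{0,T,r})=e^{o(T)}$ if $r\ge2\lambda$, and it grows exponentially if $r<2\lambda$.*
2. *Under (H Hyp), for $0\le r\le2\lambda$,*
$$\lim_{T\to\infty}\frac1T\log D_T(\mathcal E^{0,T,r})=h\Big(1-\frac r{2\lambda}\Big).$$
3. *If $\rho_T$ are nonincreasing samplings with $D_T(\rho_T)=e^{o(T)}$, then $\rho_T(t)\le e^{-2\lambda t+o(T)}$ uniformly for $1\le t\le T$.*

**Proof.** For $\mathcal E^{0,T,r}$,
$$\frac{R_\lambda(t)}{R_0(t)}=\frac{\int_0^te^{(2\lambda-r)s}ds}{\int_0^te^{-rs}ds}.$$
Hence $G/T\to\min\{1,\max\{0,1-r/(2\lambda)\}\}$, which gives the first two claims.

For the third, $G=o(T)$, and $\int_0^11/\rho_T\ge1$ by Cauchy–Schwarz. So
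$$t/\rho_T(t)\ge R_0(t)\ge e^{-2\lambda G}R_\lambda(t)\ge e^{-2\lambda G+2\lambda(t-1)}.\qquad∎$$

**Remark 1.** A steeper law has its own price, since on average about $1/\rho(t)$ draws are needed to obtain one point near $t$. Among nonincreasing laws of subexponential cost, $\mathcal E^{0,T,2\lambda}$ minimizes this number for all $t\ge1$ simultaneously, up to factors $e^{o(T)}$. This is the sense in which it is optimal.

### 2.5 Training from an arbitrary initialization

Theorem 2 concerns the worst starting point. We now show that a good starting point does not help a method that tolerates relative errors.

Write candidates as $x+Y$ with $Y(0)=0$, and put $L^x(Y)=L_\rho(x+Y)$. Replacing $x$ by $x'$ changes the residual by at most $M|x-x'|$ pointwise, so
$$\big|\sqrt{L^x(Y)}-\sqrt{L^{x'}(Y)}\big|\le M|x-x'|.\tag{15}$$

A *procedure of precision $\kappa$* knows $F$, $\rho$ and $T$, and has unlimited computing power. It chooses $Y_0$ freely. At the iterate $Y_k$ it receives an *answer* $x_k$ satisfying
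$$|x_k-x|\le\kappa\sqrt{L^x(Y_k)}.$$
Using the answers received so far, it either stops or moves along a path of its choice to $Y_{k+1}$. In particular, it can evaluate the current residual with relative error $M\kappa$ in $L^2(\rho)$.

Fix $Q\ge1$ and $c>0$. The procedure *succeeds* at $x$ if, for all admissible answers:

- it stops at a candidate within $e^{-cT}$ of $u$;
- after any iterate $Y_k$, the loss along its path never exceeds $QL^x(Y_k)$.

Its *cost* at $x$ is the supremum of the path length over admissible answers, or $+\infty$ if it does not succeed.

**Theorem 3.** *Let the sampling be $\mathcal E^{0,T,r}$, and let $c>0$.*

1. *Let $0\le r<2\lambda$. For all $\kappa>0$ and $Q\ge1$, and for every sequence of procedures indexed by $T$, almost every $x\in\Omega$ satisfies*
$$\liminf_{T\to\infty}\frac1T\log(\mathrm{cost})\ge\chi\Big(1-\frac{\max(r/2,b)}\lambda\Big)>0.$$
2. *Let $r>2\lambda$. For $\kappa=e^{-r/2}/(2M)$ and $Q=36M^2$, there are procedures whose cost is $O(T)$ at every $x\in\Omega$.*

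**Proof of 1.** Put $\beta=\max(r/2,b)+2\varepsilon$, with $\varepsilon\le c/2$ so small that $\beta<\lambda$. Let $\ell=e^{-2\beta T}$ and $t=\beta T/\lambda$. Tile $\mathbb R^d$ by cubes of diameter $\min(\kappa,1/M)\sqrt\ell/2$.

For a cube with center $\hat x$, give the answer $\hat x$ as long as $L^{\hat x}(Y_k)>\ell$. By (15), these answers are admissible for every $x$ in the cube. If this goes on forever, the cost is infinite on the cube. Otherwise let $Y^*$ be the first iterate at which the procedure stops or $L^{\hat x}\le\ell$. It depends only on the cube.

Fix a set $A$ from Lemma 1. Call $x\in A$ *lucky* if $\|x+Y^*-\varphi(x)\|_t\le\delta$. Two lucky points $x,x'$ of one cube satisfy
$$\|\varphi(x)-\varphi(x')\|_t\le2\delta+|x-x'|\le3\delta.$$
If they lie on a line parallel to $v$, then (10) and (6) give $|x-x'|\le6\delta Ke^{-\lambda t}=6\delta K\sqrt\ell$.

By Fubini's theorem, lucky points fill a fraction $O(\delta K)$ of each cube. This is summable in $T$, and $A$ is bounded. By the Borel–Cantelli lemma, almost every $x\in A$ is lucky for only finitely many $T$.

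Suppose that $x$ is not lucky and the procedure succeeds. It cannot stop at $Y^*$, so $L^x(Y^*)\le4\ell$ by (15). Give exact answers from then on. Since $R_b(T)\le T^2e^{\max(r,2b)T}$, the rest of the path has loss at most $4Q\ell\le\delta^3/R_b(T)$. By Theorem 1 with $\tau=T$, its length is at least $\exp(\chi(1-\beta/\lambda)T-C\varepsilon T)$. Let $\varepsilon\to0$ along a sequence.

**Proof of 2.** Fix a unit vector $e_1$ and define
$$Y^{y,s}(t)=\varphi_{\min(t,s)}(y)-y+(M+1)(t-s)_+e_1 .$$
The residual of $x+Y^{y,s}$ has norm at most $M|x-y|$ before time $s$, and between $1$ and $3M$ after it.

Define $s_k$ by $\int_{s_k}^T\rho=e^{-rk}$. Then $s_0=0$, $s_k\le k$ and $T-s_k\le Te^{r(T-k)}$. Start at $Y_0=Y^{y,0}$, which does not depend on $y$. On receiving $x_k$, move $y$ along the segment from $x_{k-1}$ to $x_k$ (with $x_{-1}=x_0$), and then move $s$ from $s_k$ to $s_{k+1}$.

The numbers $l_k=\sqrt{L^x(Y_k)}$ satisfy $l_0\le3M$ and
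$$l_k\ge e^{-rk/2},\qquad l_{k+1}\le M\kappa l_k+3Me^{-r(k+1)/2}.$$
By induction $l_k\le6Me^{-rk/2}$. Between $Y_k$ and $Y_{k+1}$ we therefore have $|y-x|\le3e^{-rk/2}$, and the loss is at most $36M^2e^{-rk}$. This proves the condition involving $Q$.

The error of $x+Y_k$ is at most $2e^{MT}|x-x_{k-1}|+3M(T-s_k)$. It is below $e^{-cT}$ after a predetermined number $O(T)$ of iterations.

The moves of $s$ have total length at most $3MT$. For the moves of $y$, use estimate (16) of Appendix A with horizon $k$ in place of $T$ and $\varepsilon<(r/2-\lambda)/2$. For large $k$, a first-exit argument shows that $\varphi(y)$ stays within $e^{-\varepsilon k}$ of $u$ on $[0,k]$. Then (16) gives $\|D\varphi_t(y)\|\le2e^{(\lambda+\varepsilon)k}$ on that interval. The lengths of these moves are thus $O(e^{-(r/2-\lambda-\varepsilon)k})$, which is summable. ∎

### 2.6 Remarks on other regimes

**Remark 2 (stable and neutral dynamics).** Appendix A uses only the bound $\|\Phi_x(t,s)\|\le e^{\lambda(t-s)+o(T)}$. Suppose that $x$ is regular as in (H Lyap), but with no positive exponent. The bound then holds with $\lambda=r/2$ for any $r>0$. So every positive rate gives subexponential cost, and a positive threshold is specific to unstable dynamics.

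**Remark 3 (weights that change during training).** The proof of Theorem 1 uses the loss only through the inequality $\omega\le\delta^{3/2}$. When $b=0$, any shorter repair must therefore pass through a candidate with $\int_0^\tau|w|>\delta^{3/2}$. This holds however the weights are adapted.

## 3 Examples

### 3.1 Physical measures and the Lorenz system

Suppose the flow has an ergodic hyperbolic SRB measure whose top exponent is positive and simple. Then (H Lyap) holds. Indeed, almost every point for that measure is Lyapunov regular by Oseledets' theorem. Points on the stable manifolds of such points are regular with the same exponents, by Ruelle's perturbation theorem [13]. The union of these manifolds has positive volume, by absolute continuity [14].

The Lorenz system with parameters $(10,28,8/3)$, the chaotic example of [4], has such a measure [15,16]. Its other two exponents are zero and negative, so $b=0$. Theorem 2 gives the following values; numerically, $\lambda\approx0.91$.

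| Sampling rate | Exponential growth rate of $D_T$ |
|---|---|
| $r=0$ (uniform) | at least $\lambda$ |
| $r=\lambda$, as in [5] | at least $\lambda/2$ |
| $r=4\lambda/3$, as in [4] | at least $\lambda/3$ |
| $r\ge2\lambda$ | $0$ |

This does not contradict the computations in [4,5], which optimize error estimates. For a linear equation the loss is convex, and its sublevel sets do not wind at all.

### 3.2 Geodesic flows

Embed the geodesic flow of a closed surface of negative curvature in $\mathbb R^d$ as a normally attracting submanifold, and cut off the vector field inside its basin. All other recurrent points are equilibria, so (H Hyp) holds. In curvature $-1$ we have $h=\lambda=1$, and
$$D_T(\mathcal E^{0,T,r})=e^{(1-r/2)T+o(T)}\qquad(0\le r\le2).$$
In variable curvature the threshold is still set by $\lambda$, but the cost below it is set by $h$.

## 4 Discussion and conclusion

On a chaotic equation, time sampling determines the shape of the sublevel sets of the loss. Below the rate $2\lambda$, a small loss forces a candidate to behave like an orbit long after it has ceased to be the right orbit. Correcting it means sweeping through exponentially many other orbits, which no reparametrization or preconditioner can avoid. At the rate $2\lambda$ this delay disappears to leading order.

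The results have several limitations.

- The lower bounds concern the integrated loss along the whole path. They do not cover restarts, or large undamped Newton steps along which the loss climbs.
- The upper bounds construct paths in function space. We do not prove that a particular optimizer, such as Adam, finds them.
- We treat finite-dimensional systems with a simple top exponent, and the estimates are asymptotic in $T$.
- For the Lorenz system the threshold is determined, but the exact exponent below it remains open.

## A Appendix: the upper bound in Theorem 2

We use Yomdin's theorem in its uniform form [11,12]. For each $\varepsilon>0$ there are $m$ and $C$ with the following property. If a curve $\gamma:[0,1]\to\mathbb R^d$ lies in a fixed bounded set and has derivatives of orders $1,\dots,m$ bounded by $1$, then
$$\operatorname{length}(\varphi_s\circ\gamma)\le Ce^{(h+\varepsilon)s}\qquad(s\ge0).$$
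By subdivision, any fixed bound on the derivatives suffices.

Let $x$ be typical and $\|E\|\le M\delta$. By (6) and Gronwall's lemma, the propagator of $z'=(DF(u)+E)z$ from $s$ to $t\ge s$ has norm at most
$$Ke^{KM\delta T}e^{\lambda(t-s)}\le2Ke^{\lambda(t-s)}.\tag{16}$$

Let $\|U\|_T\le B$ and $0<\ell=L_\rho(U)<\infty$. Constants below depend only on $F$, $B$ and $\varepsilon$.

**Cuts.** Put $q_k=\int_k^{k+1}1/\rho$ for $0\le k<T$. Call $k$ a *cut* if $q_k\ge C_0/\ell$ and $q_k\ge q_i$ for all $i<k$, where the constant $C_0$ is fixed below. List the cuts as $j_1<\dots<j_\nu$, and put $j_0=0$ and $j_{\nu+1}=T$.

Before the first cut, $q_k<C_0/\ell$. Hence
$$\ell R_\lambda(j_1)\le e^{2\lambda G}\ell R_0(j_1)\le C_0Te^{2\lambda G}.\tag{17}$$
For $i\ge2$, all $k<j_i$ satisfy $q_k\le q_{j_{i-1}}$. So $R_0(j_i)\le Tq_{j_{i-1}}$, whereas $R_\lambda(j_i)\ge e^{2\lambda(j_i-j_{i-1}-1)}q_{j_{i-1}}$. Therefore
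$$j_i-j_{i-1}-1\le G+\frac{\log T}{2\lambda}.\tag{18}$$

**Bridges.** At a cut $j$ we can cheaply join any value $z$ to $U$. Let $\psi_t(\zeta)$ solve $V'=F(V)+w_U$ with $V(j)=\zeta$. On $[j,j+1]$ define the *bridge*
$$t\longmapsto\psi_t\Big(U(j)+\big(z-U(j)\big)\frac1{q_j}\int_t^{j+1}\frac1\rho\Big).$$
It goes from $z$ to $U(j+1)$, is $e^M$-Lipschitz in $z$, and equals $U$ when $z=U(j)$. By the chain rule, its residual differs from $w_U$ by at most $e^M|z-U(j)|/(q_j\rho(t))$. The $L^2(\rho)$ norm of this difference is at most
$$e^M|z-U(j)|\sqrt{\ell/C_0}.\tag{19}$$

**The path.** We proceed in stages $i=1,\dots,\nu+1$, and write $j=j_i$.

In stage $i$, take $k=j-1,j-2,\dots,j_{i-1}$ in turn. For each $k$, multiply the current residual on $[k,k+1]$ by $1-\sigma$, for $\sigma\in[0,1]$. Define $V^\sigma$ on $[0,j]$ by solving the equation from $x$ with the resulting residual. If $j<T$, continue with the bridge from $V^\sigma(j)$ and then with $U$. We call this family a *leg*. There are $T$ legs in all.

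At the end of stage $i$, the function equals $u$ on $[0,j]$ and $U$ after $j+1$. So the next stage starts with a trivial bridge, and the legs join into a path from $U$ to $u$.

At the start of each stage the function is bounded by $B+2Be^M$. Let $W(s)$ be the integral over $[k,s]$ of the residual being removed, for $s\le k+1$. It follows that $\sup|W|\le C$. On $[k,k+1]$,
$$V^\sigma(s)=V^0(k)+\int_k^sF(V^\sigma)+(1-\sigma)W(s).$$
Differentiation and Gronwall's lemma give
$$|\partial_\sigma^lV^\sigma(s)|\le C\sup|W|\qquad(1\le l\le m,\ s\le k+1).\tag{20}$$

On $[k+1,j]$, $V^\sigma$ is an exact orbit, so $|V^\sigma(j)|\le C$. At most two bridges are present at any moment. By (19), the square root of the loss is at most $\sqrt\ell\,(1+C/\sqrt{C_0})$, with $C$ independent of $C_0$. Choose $C_0$ so that the loss is at most $2\ell$.

**Derivatives.** Put $n=j-G-2\varepsilon T/\lambda$ and $n'=\max(n,k+1)$. We claim that the derivatives $\partial_\sigma^lV^\sigma$, $1\le l\le m$, are bounded by $C$ on $[0,n']$.

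If $n\le k+1$, this is (20). By (18), the other case occurs only in the first stage. There (17) gives
$$\ell R_\lambda(n)\le e^{-2\lambda(j-n)}\ell R_\lambda(j)\le C_0T\delta^4.$$
By (3), (16) and a first-exit argument, $\|V^\sigma-u\|_n\le2K\sqrt{C_0T}\,\delta^2<\delta$. So (16) applies to the linearization along $V^\sigma$ on $[0,n]$. Moreover,
$$\sup|W|\le\sqrt{\ell q_k}\le\sqrt{C_0T}\,\delta^2e^{-\lambda(n-k-1)}.$$

We show by induction on $l$ that $|\partial_\sigma^lV^\sigma(s)|\le\delta e^{-\lambda(n-s)}$ on $[k+1,n]$. This derivative solves the linearized equation with a source at least quadratic in the lower derivatives, and with no source if $l=1$. By the induction hypothesis, the source is at most $C\delta^2e^{-\lambda(n-s)}$. Then (16) and (20) give
$$|\partial_\sigma^lV^\sigma(s)|\le CKT\delta^2e^{-\lambda(n-s)}\le\delta e^{-\lambda(n-s)}.$$
This proves the claim.

**Length.** Yomdin's theorem applies to the curve $\sigma\mapsto V^\sigma(n')$. Also,
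$$\|\partial_\sigma V^\sigma\|_T\le C+C\sum_s|\partial_\sigma V^\sigma(s)|,$$
where $s$ runs over the times $n',n'+1,\dots$ not exceeding $j$. Integrating in $\sigma$ shows that a leg has length at most $CTe^{(h+\varepsilon)(j-n')}$. Summing over the legs,
$$D_T(\rho)\le CT^2\exp\big((h+\varepsilon)(G+2\varepsilon T/\lambda)\big).$$
Since $G\le T$ and $\varepsilon$ is arbitrary, the upper bound follows. ∎

## B Appendix: counting orbits under (H Hyp)

We use the following standard properties of a transitive hyperbolic attractor [17].

1. The weak stable leaves foliate the basin, here with codimension one, and their tangent field $E^{ws}$ is continuous and invariant. On forward invariant compact subsets of the basin, $D\varphi_t|_{E^{ws}}$ is bounded uniformly in $t\ge0$.
2. On such subsets, vectors uniformly transverse to $E^{ws}$ remain so. They expand uniformly and align with the unstable direction.
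3. The measure of maximal entropy $\mu$ has full support in $\Lambda$. There are $\delta_1,C>0$ such that any set of points whose orbits are pairwise $\delta_1$-close on $[0,s]$ has measure at most $Ce^{-hs}$.

Keep the notation of Theorem 1. Since $v_x(t)$ grows exponentially, $v\notin E^{ws}(x)$. So $v$ is uniformly transverse to $E^{ws}$ near $x$. For $y$ near $x$, take $p$ normal to $E^{ws}(y)$ with $p\cdot v=1$.

For $s\le t$, the matrix $\Gamma_y(t,s)$ is $\Phi_y(t,s)$ composed with a bounded projection onto $E^{ws}$, so it is bounded. For $s>t$, its norm is at most $C|v_y(t)|/|v_y(s)|$. By property 2, (5) follows with $b=0$ and a constant in place of $K$. Thus every point of $J$ is split.

Put $n=t+2\varepsilon T/\lambda$. If $n\ge\tau$, then $N=1$ suffices. Otherwise (6), applied on $A\cap J$, shows that the arc $\varphi_n(J)$ has length at least $ae^{\lambda n}/(2K)\ge1$. As $T\to\infty$, this arc approaches $\Lambda$ and its tangents approach the unstable direction.

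Hence the arc crosses the local weak stable leaves of all points of a ball $Z\subset\Lambda$, of small fixed radius, centered near its midpoint. If the radius is small enough, the forward orbit of each point of $Z$ stays within $\delta_1/4$ of the orbit of its crossing point.

Take a maximal family of $N$ points of the arc whose orbits on $[0,\tau-n]$ are pairwise more than $\delta_1/4$ apart. By maximality, $Z$ is covered by $N$ sets as in property 3. So
$$NCe^{-h(\tau-n)}\ge\mu(Z)\ge c>0.$$
For large $T$ we have $\delta<\delta_1/4$. The preimages in $J$ of these $N$ points therefore form the family needed in (13). ∎
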